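\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{An Exact Exchange Rate between $n$-Step RL and Critic Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline RL method can stay close to its data by stopping policy improvement early or by penalizing its critic. Prior work showed that these choices coincide at one point: one step of improvement matches a cross-entropy critic with regularization coefficient $1$. We determine the exchange rate for all smaller coefficients, measured by the lower bound on returns that each method certifies. In every finite MDP, $n$ steps certify at least as much as critic regularization with coefficient $1/n$. Below that coefficient, no deterministic method using $n$ rounds of exact policy evaluation can guarantee even a constant fraction as much. Both statements follow from a general characterization: $n$ rounds can match a convex, scale-invariant Bellman backup if and only if that backup is bounded by the $L^n$ norm under the behavioral policy. When they cannot, we find the best power of its value that they can certify. Realized returns behave differently. For every coefficient below $1$ and every $n$-step method, there is an MDP where critic regularization is optimal and the method earns almost nothing. For CQL with the squared loss, we determine the exchange rate up to a logarithmic factor.
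\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) methods must decide how far to move from the policy that collected the data. \emph{$n$-step RL} makes this decision by running $n$ rounds of policy evaluation and improvement, often with $n=1$~\citep{brandfonbrener}. \emph{Critic regularization} trains an actor and a penalized critic until they reach an equilibrium~\citep{kumar}. The second approach is more complex, and a main argument for it is that its critic gives a lower bound on the returns of its actor. We call such a lower bound a \emph{certificate}.

\citet{eysenbach} pictured these approaches as two paths from behavioral cloning to unregularized RL, one indexed by the number of steps $n$ and the other by a coefficient $\lambda$. For a cross-entropy critic, they proved that the paths meet at $n=1$, $\lambda=1$. They suggested that stopping early might therefore be a simpler way to obtain the guarantees of critic regularization. Their picture leaves a question open: \emph{how many steps of policy improvement is a given coefficient worth?} Classical bounds for policy iteration would give an answer that grows with the horizon.

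In this paper, we show that the answer is exactly $\lceil 1/\lambda\rceil$. This number does not depend on the discount factor, the numbers of states and actions, or the behavioral policy. It is attained by repeating the one-step update of \citet{eysenbach}. No other deterministic method attains a smaller number, even if it may evaluate many policies per round under reward functions of its own choosing.

The key idea is that $n$ rounds of policy evaluation correspond to an $L^n$ norm. In one direction, the geometric mean of $n$ successive critics satisfies a Bellman inequality in which the maximum over actions is replaced by that norm. In the other direction, any backup that exceeds this norm on even one input can be amplified into a task with $n$ nested stages, of which each round of evaluation reveals only one.

Our main contribution is the resulting characterization (Theorem~\ref{thm:main}), which covers every convex, scale-invariant backup. We also show that it cannot be strengthened to an equivalence of policies: once $\lambda<1$, no fixed number of steps matches the realized returns of critic regularization on all MDPs (Theorem~\ref{thm:returns}).

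\section{Related Work}

The closest work is that of \citet{eysenbach}, whose main theorem concerns $n=\lambda=1$. They also treat other coefficients, but do so by changing the TD target so that the critic still evaluates the behavioral policy. We leave the TD target unchanged. \citet{kumar} and \citet{xu} relate the squared-loss penalty to $\chi^2$ regularization, and the latter derive truncated policies similar to the one in Lemma~\ref{lem:critic}. \citet{liu} bound the sample complexity of a form of CQL. \citet{choi} compose several actor updates under a fixed critic, which counts as one round in our model.

Early stopping and explicit penalties are closely related in supervised learning~\citep{ali}. In RL, \citet{muller} show that entropy-regularized optima lie on the natural policy gradient flow. That flow re-evaluates the policy continuously, so the correspondence does not determine how many evaluations are needed.

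The update that we iterate is reward-weighted regression~\citep{dayan,peters}, also studied as success conditioning~\citep{russo}. \citet{strupl} prove monotone improvement and convergence, using the product form of the iterates that we also use. \citet{brun} give explicit rates of convergence to the optimum. With deterministic dynamics, repeated conditioning is known to act like lowering a temperature~\citep{karwowski}. Power-mean recursions are familiar from recursive utility~\citep{epstein}.

The iteration lower bounds that we know of concern particular updates~\citep{fearnley,johnson}, or methods built from single Bellman backups~\citep{lee}. Ours places no restriction on how the evaluations are used. Its proof draws on three existing ideas: resisting oracles~\citep{nemirovski}, hiding a small MDP in a large state space~\citep{foster}, and the use of tensor powers to single out $L^p$ norms~\citep{aubrun}.

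\section{Preliminaries}

We first describe the two regularization methods, and then say how we compare them.

\subsection{Notation}

We consider finite MDPs with initial state $s_0$, dynamics $P(s'\mid s,a)$, rewards $r(s,a)>0$ and discount $\gamma\in(0,1)$. In the offline setting, $P$ may be the empirical dynamics. All values are at most $B=\max r/(1-\gamma)$. We discard actions that the behavioral policy $\beta$ never takes, so $\beta(a\mid s)>0$. We write $V^\pi$ and $Q^\pi$ for the values of a policy $\pi$, and $Q^\pi_u$ for its Q-values under another reward function $u$. The TD target of a function $V$ is
\[
y_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s').
\]
At a given state, $\E_\beta$ and $\E_\pi$ average over actions, $\|y\|_q=(\E_\beta y^q)^{1/q}$, $z=\pi/\beta$, and $\chi^2=\E_\pi z-1\ge0$.

\subsection{Two Forms of Regularization}

\paragraph{$n$-step RL.}
The one-step method of \citet{eysenbach} maximizes $\E_\pi[\log Q^\beta+\log\beta-\log\pi]$, which gives $\pi\propto\beta Q^\beta$. We use \emph{$n$-step RL} to mean $n$ repetitions of this update:
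\begin{equation}\label{eq:rwr}
\pi_0=\beta,\qquad \pi_{k+1}(a\mid s)=\pi_k(a\mid s)\,\frac{Q^{\pi_k}(s,a)}{V^{\pi_k}(s)}.
\end{equation}
It outputs $\pi_n$. Its last critic has value $V^{\pi_{n-1}}$.

\paragraph{Critic regularization.}
For $\lambda\in(0,1]$, the regularized classifier critic of \citet{eysenbach} minimizes
\begin{equation}\label{eq:loss}
-\E_\beta\Big[y\log\frac{Q}{Q+1}+\log\frac1{Q+1}\Big]+\lambda\big(\E_\pi\log(Q+1)-\E_\beta\log(Q+1)\big)
\end{equation}
at each state. Here $y=y_V$, and $V=\E_\pi Q$ is computed from the previous critic. When $\lambda=1$ we require $\pi>0$, so that a minimizer exists. Let $Q_\lambda^\pi$ be the limit of these updates, and let $V_\lambda^\pi=\E_\pi Q_\lambda^\pi$. An actor $\pi$ is an \emph{equilibrium} if it maximizes $\E_{\pi'}\log Q^\pi_\lambda$ over $\pi'$ at every state.

\subsection{How should these methods be compared?}

To show that no better use of $n$ steps exists, we need a broad class of competitors. An \emph{$n$-step method} is a deterministic algorithm that knows everything about the problem except $P$. In each of $n$ rounds, it submits at most $J$ pairs $(\pi,u)$ and receives the exact tables $Q^\pi_u$. The policies $\pi$ and the real-valued rewards $u$ may depend arbitrarily on earlier rounds. The number $J$ is any constant fixed by the method, and computation is unlimited. The method then outputs a policy $\hat\pi$ and a certificate $c$. It is \emph{sound} if $c\le V^{\hat\pi}(s_0)$ in every MDP.

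This class includes $n$ iterations of policy iteration or of policy mirror descent, with any step sizes, momentum or reward bonuses.

\subsection{Backup Rules}

A \emph{backup rule} $\rho$ assigns a number to each nonnegative random variable $Y$ with finitely many values. It depends only on the law of $Y$, is monotone, and satisfies
\[
\rho(Y+Y')\le\rho(Y)+\rho(Y'),\qquad \rho(tY)=t\rho(Y)\ \ (t\ge0),\qquad\rho(1)=1.
\]
Its value function $V_\rho$ is the unique nonnegative solution of
\begin{equation}\label{eq:backup}
V(s)=\rho\big(y_V(s,A)\big),\qquad A\sim\beta(\cdot\mid s).
\end{equation}
The mean gives $V^\beta$ and the maximum gives the optimal value $V^*$. Between them lie the norms $\|\cdot\|_q$, whose value functions we denote by $U_q$. We define the \emph{order} of $\rho$ as
\[
m(\rho)=\inf\{q\ge1:\ \rho(Y)\le\|Y\|_q\text{ for all }Y\}\in[1,\infty].
\]
Because $\|Y\|_q$ is continuous and nondecreasing in $q$, the bound $\rho\le\|\cdot\|_q$ holds for a finite $q\ge1$ exactly when $q\ge m(\rho)$.

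\section{An Exchange Rate between $n$-Step RL and Critic Regularization}

We analyze the critics of the two methods separately and then compare them. Proofs are in the appendices. The first lemma shows that critic regularization is a backup rule of order $1/\lambda$.

\begin{lemma}\label{lem:critic}
For $\lambda\in(0,1]$, the formula
\[
\rho_\lambda(Y)=\max_{\text{events }G}\ \frac{\E[Y\one_G]}{\lambda+(1-\lambda)\Pr(G)}
\]
defines a backup rule of order $1/\lambda$. Critic regularization has a unique equilibrium $\pi^\lambda$. Its critic has value $V_\lambda=V_{\rho_\lambda}$, and
\begin{equation}\label{eq:policy}
\pi^\lambda(a\mid s)=\frac{\beta(a\mid s)}{\lambda}\Big(\frac{y_{V_\lambda}(s,a)}{V_\lambda(s)}-1+\lambda\Big)_+ .
\end{equation}
This value is a valid certificate: $V_\lambda\le V^{\pi^\lambda}$. Moreover, $V_\lambda^\pi\le U_{1/\lambda}$ for every actor $\pi$.
\end{lemma}

The second lemma bounds the critics of $n$-step RL from below by the same kind of value function.

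\begin{lemma}\label{lem:steps}
In every MDP and at every state, the policies in Eq.~\ref{eq:rwr} satisfy
\[
V^{\pi_n}\ \ge\ V^{\pi_{n-1}}\ \ge\ \big(V^{\pi_0}V^{\pi_1}\cdots V^{\pi_{n-1}}\big)^{1/n}\ \ge\ U_n .
\]
\end{lemma}

These lemmas already show that $n$ steps suffice for $\lambda=1/n$. Our main result shows that this is the best that any method can do, for any backup rule.

\begin{theorem}\label{thm:main}
Let $\rho$ be a backup rule, let $n\ge1$ be an integer, and let $\theta\ge1$ be real.
\begin{enumerate}
\item[(a)] If $\theta n\ge m(\rho)$, then in every MDP and at every state, $n$-step RL satisfies
\[
V^{\pi_{n-1}}(s)/B\ \ge\ \big(V_\rho(s)/B\big)^\theta .
\]
\item[(b)] If $\theta n<m(\rho)$, then for every sound $n$-step method and every $\varepsilon>0$, there is an MDP with uniform $\beta$ in which
\[
c/B\ \le\ \varepsilon\,\big(V_\rho(s_0)/B\big)^\theta .
\]
\end{enumerate}
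In particular, some sound $n$-step method certifies $V_\rho(s_0)$ in every MDP if and only if $\rho\le\|\cdot\|_n$.
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) follows from Lemma~\ref{lem:steps} and Jensen's inequality. For part (b), we start from one input on which $\rho$ exceeds the $L^{\theta n}$ norm. From it we build a stage that random actions pass with probability $p$, but to which $\rho$ assigns a value $g\gg p^{1/(\theta n)}$. Placing $n$ such stages in sequence gives $V_\rho\gtrsim g^n$. We then disguise the states so that $n$ rounds cannot distinguish this MDP from one in which the agent has no control until it passes a stage by luck. A sound certificate must hold in both MDPs, so it is at most about $np$.
\end{proof}

\begin{corollary}\label{cor:rate}
Some sound $n$-step method certifies the value $V_\lambda(s_0)$ of critic regularization in every MDP if and only if $\lambda\ge1/n$. In that case, $n$-step RL satisfies $V^{\pi_n}\ge V^{\pi_{n-1}}\ge V^\pi_\lambda$ at all states and for all actors $\pi$. If $\lambda<1/n$, then $n$-step RL certifies $B(V_\lambda/B)^{1/(\lambda n)}$, and no sound $n$-step method attains a smaller exponent.
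\end{corollary}

For example, ten steps give the full guarantee of $\lambda=0.1$. With $B=1$, five steps give its square and no better power. The comparison holds for all actors, so it does not require the actor-critic game to converge. At $n=\lambda=1$, Eq.~\ref{eq:policy} gives $\pi^\lambda=\pi_1$, which is the equivalence of \citet{eysenbach}.

\paragraph{Limitations.}
The analysis is tabular and counts rounds of evaluation. It does not address sampling error or function approximation. The lower bounds are worst-case statements about very large MDPs, and apply to methods that access the dynamics only through Q-values. Theorem~\ref{thm:main}(b) concerns ratios of values that may both be small. Theorems~\ref{thm:returns} and~\ref{thm:cql} give gaps that are a constant fraction of $B$.

\subsection{Extensions of the Analysis}

\emph{First}, we compare realized returns, which can be much larger than certificates.

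\begin{theorem}\label{thm:returns}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $n$, every $n$-step method and every $\varepsilon\in(0,1)$, there is an MDP with two actions in which $\pi^\lambda$ is optimal from $s_0$, and
\[
V^{\pi^\lambda}(s_0)\ge(1-\varepsilon)B,\qquad V^{\hat\pi}(s_0)\le\varepsilon B .
\]
\item[(b)] Let $\kappa=\max r/\min r$ and $n\ge2$. In every MDP, $n$-step RL satisfies
\[
V^{\pi^\lambda}-V^{\pi_{n-1}}\le\frac{\kappa}{\lambda n}\big(V^{\pi^\lambda}-V_\lambda\big).
\]
\end{enumerate}
\end{theorem}

Thus $\lambda=1$ is the only coefficient in $(0,1]$ whose policy can be reproduced by a fixed number of steps. For other coefficients, $n\gg\kappa/\lambda$ steps nearly match the returns, and some dependence on the MDP is unavoidable.

\emph{Second}, Appendix~\ref{app:random} extends Theorem~\ref{thm:main}(b) to randomized methods, provided that the evaluations may contain errors of some fixed, arbitrarily small size. We do not treat randomized methods with infinitely precise evaluations.

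\section{Consequences for Prior Methods}

\subsection{CQL with the Squared Loss}

The CQL critic~\citep{kumar} minimizes $\frac12\E_\beta(Q-y)^2+\alpha(\E_\pi Q-\E_\beta Q)$, which gives $Q=y-\alpha(z-1)$. Its limiting value for an actor $\pi$ is therefore
\[
V^\pi_{\mathrm{CQL}}=V^\pi-\alpha X^\pi,\qquad X^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\chi^2(s_t)\ \Big|\ \text{start at }s\Big].
\]
An equilibrium is again an actor that is greedy for its own critic. One exists by Kakutani's theorem, because the critic is continuous in $\pi$. This backup is not scale invariant, and its effective coefficient is $\alpha/B$.

\begin{theorem}\label{thm:cql}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] If $\alpha\ge B/n$, then $V^{\pi_{n-1}}\ge V^\pi_{\mathrm{CQL}}$ at every state and for every actor $\pi$.
\item[(b)] If $\alpha\le1/(4n\lceil\log_28n\rceil)$, then for every sound $n$-step method there is an MDP with $B=1$ in which $c\le1/4$, while every equilibrium has $V^\pi_{\mathrm{CQL}}(s_0)\ge1/2$.
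\end{enumerate}
\end{theorem}

So the guarantee of CQL is worth $B/\alpha$ steps, up to a logarithmic factor. We have not closed this logarithmic gap.

\subsection{Backups That No Number of Steps Can Match}

IQL~\citep{kostrikov} backs up an expectile at a level $\tau>1/2$, which is a backup rule~\citep{bellini}. EMaQ~\citep{emaq} backs up the expected maximum over $k\ge2$ actions drawn from $\beta$, which is also a backup rule. Both satisfy $\rho(1+Y)=1+\rho(Y)$, and both have $\rho(Y)>\E Y$ for nonconstant $Y$. For any finite $q$ and small enough $t>0$,
\[
\rho(1+tY)=1+t\rho(Y)>1+t\,\E Y+O(t^2)=\|1+tY\|_q .
\]
Both rules therefore have infinite order. By Theorem~\ref{thm:main}, no fixed number of steps certifies any fixed power of their values in all MDPs. This separates them from classifier critic regularization at every positive coefficient.

\section{Conclusion}

Measured by the returns they certify, $n$ steps of policy improvement are worth a critic regularization coefficient of exactly $1/n$. The reason is that the $L^n$ norm is the largest backup rule that $n$ rounds of evaluation can match. Early stopping can therefore supply the guarantee of critic regularization at every coefficient in $(0,1]$. Below coefficient $1$, however, critic regularization can earn returns that no fixed number of steps reproduces.

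\appendix

\section*{Appendices}

Appendix~\ref{app:proofs} proves the main result. Appendices~\ref{app:cql}--\ref{app:random} treat the squared loss, realized returns and randomized methods.

\section{Proofs}\label{app:proofs}

For a backup rule $\rho$ and a constant $t\ge0$, the inequality $Y'\le Y+t$ implies $\rho(Y')\le\rho(Y)+t$. The right side of Eq.~\ref{eq:backup} is therefore a monotone $\gamma$-contraction on nonnegative functions, so $V_\rho$ is well defined. This remains true when some rewards are zero, and $V_\rho$ is continuous in $r$.

We repeatedly use the following \emph{comparison principle}. If $\mathcal T$ is a monotone contraction with fixed point $V$, then $W\ge\mathcal TW$ implies $W\ge V$, and $W\le\mathcal TW$ implies $W\le V$. Both follow by iterating $\mathcal T$.

\subsection{Proof of Lemma~\ref{lem:critic}}

\textbf{Step 1: a fixed actor.}
Let $\phi=Q/(Q+1)$. In Eq.~\ref{eq:loss}, each action contributes
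\[
-\beta y\log\phi-\big((1-\lambda)\beta+\lambda\pi\big)\log(1-\phi).
\]
The minimizer is $Q=y/(1-\lambda+\lambda z)$, so the value is updated by
\[
V\ \gets\ \E_\beta\Big[\frac{z}{1-\lambda+\lambda z}\,y_V\Big].
\]
By the weighted AM--GM inequality, $1-\lambda+\lambda z\ge z^\lambda$. Since $\E_\beta z=1$, H\"older's inequality gives
\[
\E_\beta\Big[\frac{z\,y}{1-\lambda+\lambda z}\Big]\le\E_\beta[z^{1-\lambda}y]\le\|y\|_{1/\lambda}\qquad\text{for all }y\ge0 .
\]
Taking $y=1$ shows that the update is a monotone $\gamma$-contraction. By comparison, its fixed point satisfies $V^\pi_\lambda\le U_{1/\lambda}$.

\textbf{Step 2: the rule $\rho_\lambda$.}
As a maximum of nonnegative linear functionals, $\rho_\lambda$ is monotone, subadditive and homogeneous. Also $\rho_\lambda(1)=1$. For every $v$,
\[
\E\big(Y-(1-\lambda)v\big)_+-\lambda v=\max_G\Big\{\E[Y\one_G]-v\big(\lambda+(1-\lambda)\Pr(G)\big)\Big\}.
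\]
Hence
\begin{equation}\label{eq:root}
v=\rho_\lambda(Y)\quad\Longleftrightarrow\quad\E\big(Y-(1-\lambda)v\big)_+=\lambda v ,
\end{equation}
which shows that $\rho_\lambda$ depends only on the law of $Y$. Its order is at most $1/\lambda$, because
\[
\E[Y\one_G]\le\|Y\|_{1/\lambda}\Pr(G)^{1-\lambda}\le\|Y\|_{1/\lambda}\big(\lambda+(1-\lambda)\Pr(G)\big).
\]
For the reverse bound, let $q<1/\lambda$ and $\Pr(G)=1-t$. Then
\[
\rho_\lambda(\one_G)\ge\frac{1-t}{1-(1-\lambda)t}=1-\lambda t+O(t^2),\qquad\|\one_G\|_q=1-t/q+O(t^2).
\]
The first quantity is larger when $t$ is small.

\textbf{Step 3: the equilibrium.}
Let $\pi$ be an equilibrium, and write $V=V^\pi_\lambda>0$ and $y=y_V$. The critic $y/(1-\lambda+\lambda z)$ equals $V$ where $z>0$ and is at most $V$ where $z=0$. Thus $z=(y/V-1+\lambda)_+/\lambda$. By Eq.~\ref{eq:root}, the condition $\E_\beta z=1$ says that $V=\rho_\lambda(y)$. So $V=V_{\rho_\lambda}$, and $\pi$ is given by Eq.~\ref{eq:policy}.

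Conversely, take $V=V_{\rho_\lambda}$ and define $\pi$ by Eq.~\ref{eq:policy}. By Eq.~\ref{eq:root}, $\pi$ is a policy. The function $y/(1-\lambda+\lambda z)$ equals $V$ on its support and is at most $V$ elsewhere. So $V$ is the fixed point from Step 1, and $\pi$ is an equilibrium.

Finally, $\E_{\pi^\lambda}y=V_\lambda\,\E_{\pi^\lambda}[1-\lambda+\lambda z]=V_\lambda(1+\lambda\chi^2)$. Unrolling this identity gives
\begin{equation}\label{eq:gap}
V^{\pi^\lambda}-V_\lambda=\lambda\,\E_{\pi^\lambda}\sum_{t\ge0}\gamma^tV_\lambda(s_t)\chi^2(s_t)\ \ge\ 0 .
\end{equation}
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:steps} and Theorem~\ref{thm:main}(a)}

Write $V_k=V^{\pi_k}$ and $Q_k=Q^{\pi_k}$. As in \citet{strupl}, we have $\E_{\pi_{k+1}}Q_k=\E_{\pi_k}[Q_k^2]/V_k\ge V_k$, so $V_{k+1}\ge V_k$. This proves the first two inequalities of the lemma.

Let $W=(V_0\cdots V_{n-1})^{1/n}$. The policy $\pi_n=\beta\prod_{k<n}(Q_k/V_k)$ sums to one at each state, so
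\[
W^n=\E_\beta[Q_0\cdots Q_{n-1}].
\]
The geometric mean is concave and homogeneous on nonnegative vectors, and hence superadditive. Apply it to the identity
\[
\big(Q_k(s,a)\big)_{k<n}=r(s,a)\,(1,\dots,1)+\gamma\sum_{s'}P(s'\mid s,a)\,\big(V_k(s')\big)_{k<n}.
\]
This gives $(Q_0\cdots Q_{n-1})^{1/n}\ge y_W$. Therefore $W\ge\|y_W\|_n$, and $W\ge U_n$ by comparison. This proves Lemma~\ref{lem:steps}.

For Theorem~\ref{thm:main}(a), rescale the rewards so that $B=1$, and let $q=\theta n\ge m(\rho)$. By comparison, $V_\rho\le U_q$. Set $Z=U_q^\theta$ and $\tilde r=r/(1-\gamma)\le1$. Since $y_{U_q}=(1-\gamma)\tilde r+\gamma PU_q$ is a convex combination, Jensen's inequality gives
\[
(y_{U_q})^\theta\le(1-\gamma)\tilde r^\theta+\gamma PZ\le y_Z .
\]
Thus $Z=\|(y_{U_q})^\theta\|_n\le\|y_Z\|_n$, and $Z\le U_n$ by comparison. We conclude that $V_\rho^\theta\le Z\le U_n\le V_{n-1}$. \qed

\subsection{Each Round Reveals One Stage}\label{app:stages}

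All of our lower bounds use the following construction.

\paragraph{The latent MDPs.}
The action set is $\Z_N$ and $\beta$ is uniform. There are $M$ stages, visited in the order $M,M-1,\dots,1$. Stage $j$ has a length $T_j\ge1$ and a set of passing strings $E_j\subseteq\Z_N^{T_j}$. Let $p_j=|E_j|/N^{T_j}$.

Stage $j$ consists of layers $t=0,\dots,T_j-1$. A latent state in layer $t$ is a triple $\xi=(\mu,h,\sigma)$, with a mode $\mu\in\{\text{live},\text{dead}\}$, a string $h\in\Z_N^t$ and a shift $\sigma\in\Z_N$. The dynamics are as follows.
\begin{itemize}
\item In the live mode, action $a$ appends the symbol $a+\sigma$ to $h$. In the dead mode, every action appends a uniformly random symbol.
\item Each new state receives a fresh, uniformly random shift. The mode is constant within a stage.
\item When the string reaches length $T_j$, the next stage begins with an empty string. Its mode is live if the completed string is in $E_j$, and dead otherwise.
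\item After stage $1$, these two outcomes lead to absorbing states \emph{win} and \emph{lose}, respectively.
\end{itemize}
From $s_0$, every action begins stage $M$. It begins in the live mode in the \emph{live MDP} and in the dead mode in the \emph{dead MDP}. The two MDPs are otherwise identical.

The reward is $1-\gamma$ at \emph{win} and $(1-\gamma)\eta$ elsewhere, where $\eta\in(0,1)$. Thus $B=1$. With $D=1+\sum_jT_j$, every policy has return $\eta+(1-\eta)\gamma^D\Pr(\text{win})$. To win in the dead MDP, the agent must pass some stage while in the dead mode. Hence
\begin{equation}\label{eq:dead}
V^*(s_0)\le\eta+\sum_jp_j\qquad\text{in the dead MDP.}
\end{equation}

\paragraph{Disguises.}
We replace each layer by a larger set of states. A \emph{disguise} partitions this set into cells, one for each latent state $\xi$ of the layer, and gives each cell a probability distribution $\nu_\xi$. From a state in cell $\xi$, an action draws $\xi'$ from the latent dynamics and then draws the next state from $\nu_{\xi'}$. The states $s_0$, \emph{win} and \emph{lose} are unchanged.

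The operator in Eq.~\ref{eq:backup} preserves functions that are constant on cells. So $V_\rho$, $V^*$ and $\pi^\lambda$ agree with their latent versions under every disguise. Changing $\sigma$ only permutes the actions, so $V_\rho$ does not depend on $\sigma$.

\begin{lemma}\label{lem:hide}
For every $M$-step method and every construction above with $M$ stages, there is a disguise under which the method receives identical answers in the live and dead MDPs.
\end{lemma}

\begin{proof}
We build the disguise while answering the queries. A layer with $R$ latent states is given $R\cdot2^{MJ(N+1)}$ states. Initially, each state is its own cell.

\textbf{Step 1: balancing a function.}
Suppose a layer currently has $2K$ cells, and let $f$ be a real function on the layer. Sort the means of $f$ under the cell distributions as $f_1\le\dots\le f_{2K}$. For $i\le K$ we have $f_i\le f_K\le f_{i+K}$. We can therefore merge cells $i$ and $i+K$, and mix their distributions so that the mean of $f$ is exactly $f_K$. This halves the number of cells and gives $f$ the same mean on every cell. Later merges preserve this common mean. We call this operation \emph{balancing} $f$.

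\textbf{Step 2: processing round $k$.}
For each query $(\pi,u)$ of the round, and on each layer of stages $k,\dots,M$, we balance the $N+1$ functions
\begin{equation}\label{eq:functions}
s\mapsto\pi(a\mid s)\quad(a\in\Z_N),\qquad s\mapsto\sum_a\pi(a\mid s)u(s,a).
\end{equation}
Call their common means on a layer $\bar\pi(a)$ and $\bar u$. Over all rounds, a layer is halved in this way at most $MJ(N+1)$ times.

We then \emph{freeze} stage $k$. On each of its layers, we balance the zero function until $R$ cells remain, and assign these cells bijectively to the latent states. Stages $1,\dots,k$ are now fixed.

\textbf{Step 3: the answers are already determined.}
We claim that each table $Q^\pi_u$ of round $k$ is independent of all later merges and assignments, and is the same in the live and dead MDPs. This is clear on the frozen stages and the absorbing states, since no other states can be reached from them.

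Fix any completion of the disguise, and let $v(\xi)$ be the mean under $\nu_\xi$ of the value of $\pi$ with reward $u$. All states in a cell have the same dynamics. So, in stages $k,\dots,M$, averaging the Bellman equation over a cell gives
\begin{equation}\label{eq:averaged}
v(\xi)=\bar u+\gamma\sum_a\bar\pi(a)\,\E[v(\xi')\mid\xi,a].
\end{equation}
In stage $k$, let $w(\mu,h)$ be the average of $v(\mu,h,\sigma)$ over $\sigma$. For a completed string $h$, let $w(\mu,h)$ be the expected value of the state that follows it, which does not depend on $\mu$. For each $a$, the symbol $a+\sigma$ is uniform when $\sigma$ is uniform. Averaging Eq.~\ref{eq:averaged} over $\sigma$ therefore gives
\[
w(\mu,h)=\bar u+\frac\gamma N\sum_{b\in\Z_N}w(\mu,hb)\qquad\text{in both modes.}
\]
By backward induction, $w(\text{live},\varnothing)=w(\text{dead},\varnothing)$. Thus every transition into stage $k$ has the same expected next value, and this value is determined by the frozen stages.

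Now move toward $s_0$ one layer at a time. Suppose every transition out of a layer has expected next value $v'$. Then $Q^\pi_u(s,a)=u(s,a)+\gamma v'$ on that layer, and $v(\xi)=\bar u+\gamma v'$ on each of its cells. So every transition into that layer also has a common expected next value. These numbers do not depend on the completion or on the starting mode. This proves the claim, including at $s_0$.

We answer round $k$ with these tables. After round $M$ the disguise is complete, and every answer is exact in both MDPs. Since the method is deterministic, running it on either MDP produces these same queries and answers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:rate}}

Let $q=\theta n<m(\rho)$. Then $\rho(Y)>\|Y\|_q$ for some $Y$.

\textbf{Step 1: reduce to uniform actions.}
Write $Y=F^{-1}(\omega)$, where $F^{-1}$ is its quantile function and $\omega$ is uniform on $(0,1]$. The variable $Y_N=F^{-1}(\lceil N\omega\rceil/N)$ satisfies $Y_N\ge Y$ and $\|Y_N\|_q\to\|Y\|_q$. By monotonicity, $\rho(Y_N)>\|Y_N\|_q$ for large $N$. We may therefore fix a function $y:\Z_N\to[0,\infty)$ with $\rho(y)>\|y\|_q>0$ under the uniform distribution.

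\textbf{Step 2: amplify the violation.}
For $f:\Z_N^T\to[0,\infty)$, let $\rho^T(f)$ be the result of applying $\rho$ to the last coordinate, then to the one before it, and so on. This functional is monotone, homogeneous and subadditive. Take $f(h)=\prod_ty(h_t)$. By homogeneity, $\rho^T(f)=\rho(y)^T$. Also $\|f\|_q=\|y\|_q^T$.

The function $f$ depends only on how often each symbol occurs. So $f=\sum_if_i\one_{G_i}$ for at most $(T+1)^N$ disjoint nonempty sets $G_i$ and constants $f_i>0$. Since $f_i\Pr(G_i)^{1/q}\le\|f\|_q$, we have
\[
\rho(y)^T\le\sum_if_i\,\rho^T(\one_{G_i})\le\|y\|_q^T\sum_i\frac{\rho^T(\one_{G_i})}{\Pr(G_i)^{1/q}} .
\]
Hence one of these sets $E$, with $p=\Pr(E)$ and $g=\rho^T(\one_E)\le1$, satisfies
\[
\frac g{p^{1/q}}\ge\frac1{(T+1)^N}\Big(\frac{\rho(y)}{\|y\|_q}\Big)^T .
\]
The right side tends to infinity with $T$. Choose $T$ so large that $p<1$ and $(n+1)p\le\varepsilon\,2^{-\theta}g^q$.

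\textbf{Step 3: put $n$ stages in sequence.}
Use the construction of Appendix~\ref{app:stages} with $M=n$, $T_j=T$, $E_j=E$, $\eta=p$ and $\gamma^D\ge1/2$. Let $\ell_j$ be the value of $V_\rho$ at the live start of stage $j$, and let $\ell_0=V_\rho(\text{win})=1$. Dropping the rewards within a stage and the value of failing it gives $\ell_j\ge\gamma^Tg\,\ell_{j-1}$. Thus $V_\rho(s_0)\ge\gamma^Dg^n\ge g^n/2$ in the live MDP.

Apply Lemma~\ref{lem:hide}. The method outputs the same $c$ in both MDPs. Soundness in the dead MDP and Eq.~\ref{eq:dead} give
\[
c\le(n+1)p\le\varepsilon\,(g^n/2)^\theta\le\varepsilon\,V_\rho(s_0)^\theta ,
\]
where the last value is that of the live MDP. This proves Theorem~\ref{thm:main}(b).

Corollary~\ref{cor:rate} follows by taking $\rho=\rho_\lambda$. For its statement about arbitrary actors, note that $V^\pi_\lambda\le U_{1/\lambda}\le U_n\le V^{\pi_{n-1}}$ when $\lambda\ge1/n$. \qed

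\section{Analysis for the Squared Loss}\label{app:cql}

\begin{proof}[Proof of Theorem~\ref{thm:cql}]
(a) Fix any policy $\pi$ and any $0\le y\le B$. For $n\ge2$, the inequalities of H\"older and Jensen give
\[
\E_\pi y=\E_\beta[zy]\le\|y\|_n\big(\E_\pi z^{1/(n-1)}\big)^{(n-1)/n}\le\|y\|_n(1+\chi^2)^{1/n}\le\|y\|_n+\frac Bn\chi^2 .
\]
Taking $y=y_{U_n}$ yields $U_n\ge\E_\pi y_{U_n}-(B/n)\chi^2$. By comparison and Lemma~\ref{lem:steps},
\begin{equation}\label{eq:chi}
V^{\pi_{n-1}}\ge U_n\ge V^\pi-\frac BnX^\pi .
\end{equation}
The right side is at least $V^\pi_{\mathrm{CQL}}$ when $\alpha\ge B/n$.

(b) Use $N=2$ actions and $M=n$ stages of length $T=\lceil\log_28n\rceil$, in which only the all-zero string passes. Take $\eta=1/8$ and $\gamma^D\ge3/4$. Lemma~\ref{lem:hide} and Eq.~\ref{eq:dead} give a disguise for which $c\le1/4$.

Let $V$ be the critic value of any equilibrium in the live MDP, so that $V=\max_aQ$ with $Q=y_V-\alpha(z-1)$. Then $V\ge\E_\beta Q=\E_\beta y_V$, which implies $V(\text{win})\ge1$. Since $z\le2$, we also have $V(s)\ge y_V(s,a)-\alpha$ for every $a$. Apply this to the action that appends $0$. By induction, a live state with an all-zero string and $t$ steps remaining has $V\ge\gamma^t-t\alpha$. At $s_0$, we obtain $V(s_0)\ge\E_\beta y_V\ge\gamma^D-nT\alpha\ge1/2$.
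\end{proof}

\section{Analysis for Realized Returns}\label{app:returns}

\begin{proof}[Proof of Theorem~\ref{thm:returns}]
(a) The idea is to make each stage much harder to pass by luck than the stages before it. The dead mode is then too unattractive for $\pi^\lambda$ ever to enter it.

\textbf{Step 1: choose the stages.}
Use $N=2$ actions and $M=n+1$ stages, in which only the all-zero string passes. Let $b=1/(1+\lambda)$, so that $b>1/2$. Fix $\zeta>0$ with $M\zeta<\min(1-\lambda,\varepsilon/2)$. Because $2b>1$, we can choose $T_M,T_{M-1},\dots,T_1$ in that order so that
\begin{equation}\label{eq:lengths}
p_i=2^{-T_i}\le\zeta\,b^{\,T_i+\dots+T_M}\qquad\text{for all }i .
\end{equation}
Then choose $\gamma$ with $\gamma^D\ge1-\varepsilon$.

\textbf{Step 2: critic regularization always wins.}
First set $\eta=0$. Divide $V_{\rho_\lambda}$ at each state by $\gamma^t$, where $t$ is the number of steps until absorption. By homogeneity, these normalized values satisfy Eq.~\ref{eq:backup} with no discount and no rewards before absorption.

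Let $\ell_j$ and $d_j$ be the normalized values at the live and dead starts of stage $j$, with $\ell_0=1$ and $d_0=0$. In the dead mode both actions have the same target. Hence $d_j=p_j\ell_{j-1}+(1-p_j)d_{j-1}$, and so $d_j\le\sum_{i\le j}p_i\ell_{i-1}$.

Call a state \emph{on track} if it is live and its string is all zeros. At such a state, let $G$ in the definition of $\rho_\lambda$ be the action that appends $0$. This shows that the state's value is at least $b$ times the value that follows this action. Therefore an on-track state in stage $j$ has value
\[
v\ge b^{\,T_i+\dots+T_M}\,\ell_{i-1}\qquad\text{for every }i\le j .
\]
In particular, $v>0$. The action that appends $1$ fails the stage for certain, so its target is $d_{j-1}$. By Eq.~\ref{eq:lengths},
\[
d_{j-1}\le\sum_{i<j}p_i\ell_{i-1}\le M\zeta\,v<(1-\lambda)v .
\]
There are finitely many of these strict inequalities. By continuity, they remain true for some $\eta\in(0,\varepsilon/2]$, which we now fix. By Eq.~\ref{eq:policy}, $\pi^\lambda$ never appends $1$ while on track. In the live MDP it therefore wins with probability one. So it is optimal from $s_0$, with return at least $\gamma^D\ge1-\varepsilon$.

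\textbf{Step 3: the method almost never wins.}
Extend the given method by one more round, in which it submits $(\hat\pi,r)$. Apply Lemma~\ref{lem:hide} to this $M$-step method. The last answer shows that $\hat\pi$ has the same return in both MDPs. By Eq.~\ref{eq:dead}, this return is at most $\eta+M\zeta\le\varepsilon$.

(b) By comparison, $V_\lambda\ge\min r/(1-\gamma)=B/\kappa$. Eq.~\ref{eq:gap} then gives $V^{\pi^\lambda}-V_\lambda\ge(\lambda B/\kappa)X^{\pi^\lambda}$. Substitute this into Eq.~\ref{eq:chi} with $\pi=\pi^\lambda$.
\end{proof}

\section{Analysis for Randomized Methods}\label{app:random}

Call an answer to $(\pi,u)$ \emph{$\delta$-accurate} if each entry is within $\delta\|u\|_\infty$ of the corresponding entry of $Q^\pi_u$.

\begin{theorem}
Let $\theta\ge1$, $\theta n<m(\rho)$ and $\varepsilon,\delta>0$. No randomized $n$-step method outputs, in every MDP and against every $\delta$-accurate answering rule, a number $c$ that satisfies
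\[
\varepsilon\,\big(V_\rho(s_0)/B\big)^\theta<c/B\le V^*(s_0)/B
\]
with probability at least $2/3$.
\end{theorem}

\begin{proof}
Use the latent MDPs from the proof of Theorem~\ref{thm:main}(b). No $c$ satisfies the displayed condition in both of them. Give a layer with $R$ latent states $RL$ states. Independently for each layer, partition these uniformly at random into labeled cells of size $L$, each with the uniform distribution.

In round $k$, answer with the exact tables of an auxiliary MDP. It agrees with the disguised MDPs on stages $1,\dots,k$ and on the absorbing states. Every transition into stage $k$ enters in the dead mode, and every earlier transition is uniform on the next layer. These answers depend only on the partitions of stages $1,\dots,k$. Hence the queries of round $k$ are independent of the partitions of stages $k,\dots,n$.

By scaling, assume $\|u\|_\infty=1$. On those stages, the cell mean of each function in Eq.~\ref{eq:functions} has expectation equal to its layer mean and variance at most $1/L$, conditionally on the query. The number of such cell means does not depend on $L$. By Chebyshev's inequality and a union bound, all of them are within $L^{-1/4}$ of their layer means with probability $1-O(L^{-1/2})$.

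On this event, let $\bar\pi$ and $\bar u$ denote the layer means. Since $|v|\le1/(1-\gamma)$, Eq.~\ref{eq:averaged} holds up to an error of $e=(1+N/(1-\gamma))L^{-1/4}$ per layer. In the auxiliary MDP it holds with the same error in stage $k$, and before stage $k$ the layer means of the values follow $v=\bar u+\gamma v'$ exactly. The errors add over at most $D$ layers. So, before stage $k$, the tables of all three MDPs are within $De$ of the single table computed in Step 3 of Lemma~\ref{lem:hide}. From stage $k$ onward, they coincide.

For large $L$, all answers are therefore $\delta$-accurate in both the live and dead MDPs with probability at least $9/10$. By averaging, some fixed disguise has this property over the method's randomness alone. In each of its two MDPs, define a valid answering rule that gives the auxiliary answer when it is $\delta$-accurate and the exact answer otherwise.

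Suppose the method succeeded against both rules with probability at least $2/3$. Then a single run on the auxiliary answers would satisfy each of two incompatible conditions with probability at least $2/3-1/10>1/2$. This is impossible.
\end{proof}

\end{document}
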